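# Relaxation Order and Iteration Complexity in Moment Dual Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many iterations the Moment Dual Dynamic Programming algorithm of Hohmann, Warrington and Lygeros needs to reach a tolerance $\epsilon$. Its cuts are polynomials of degree $d$ in $n$ states, but its stages exchange $N=\binom{n+d}{d}$ moments, so either dimension could govern the exponent of $1/\epsilon$. We show that the order $k$ of the relaxation used for the point-wise maximum of the cuts decides between them. For bounded cuts and any fixed $k\ge d\ge2$, the worst-case exponent lies between $\frac12((1-\frac1n)N-n)$ and $\frac12(N+1)$. For $k\ge\epsilon^{-1/2}$ it lies between $n/2$ and $n/2+1$, whatever the degree. For $k=\epsilon^{-\alpha}$, with subproblems solved to a fixed fraction of the tolerance, each moment of degree $j\ge2$ counts as $(1-\alpha j)_+$ of an additional state. Half the resulting dimension gives the exponent up to an absolute constant factor, and up to a factor $1+O(1/n)$ as $n\to\infty$.

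## 1. Introduction

Dual Dynamic Programming (DDP) (Pereira and Pinto, 1991) solves a multi-stage problem by accumulating affine lower bounds, or cuts, on its value functions. Hohmann et al. (2018) extended it to polynomial problems. Their algorithm, Moment DDP, propagates moments of the state forward in time and generates polynomial cuts by sum-of-squares (SOS) programming. The maximum of the cuts enters each subproblem through a *relaxed epigraph set*, with one localizing matrix per cut. They show that this set tightens at every unsuccessful iteration, but give no rate.

Iteration bounds for DDP methods are exponential in the dimension $D$ of the state passed between stages. Lipschitz arguments give $\epsilon^{-D}$ or $\epsilon^{-D-1}$ (Lan, 2022; Zhang and Sun, 2022; Forcier and Leclère, 2023; Leclère, 2026), and Zhang and Sun prove a lower bound $\epsilon^{-(D/2-1)}$ for convex problems. Barros et al. (2026) obtain dimension-free bounds for a variant of DDP by exploiting strong convexity, which the moment subproblems lack.

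For Moment DDP, however, it is not clear what $D$ should be. The trial points are moment vectors, which suggests $D=N-1$. The model is a point-wise maximum over $\mathbb R^n$, which suggests $D=n$. With ten states and quartic cuts, these values are 1000 and 10. The answer depends on how much of the maximum survives relaxation. Optimal convergence rates for Putinar's hierarchy (Blomenhofer et al., 2026; Zhao and Gan, 2026) do not settle this, because their constants depend on the list of constraints, and here that list grows at every iteration.

In this paper, we show that for $k=\epsilon^{-\alpha}$ the relevant dimension is

$$D_\alpha:=n+\sum_{\beta\in\mathbb N^n,\ 2\le|\beta|\le d}(1-\alpha|\beta|)_+ ,\tag{1}$$

which decreases from $D_0=N-1$ to $D_{1/2}=n$. Our contributions are as follows:

- We prove an upper bound for every horizon and every $k\ge d$, with exponent $D_\alpha/2+1$ (Theorem 1). At fixed order this roughly halves the exponent of the Lipschitz arguments. At order $\epsilon^{-1/2}$ the exponent no longer depends on $d$.
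- We construct two-stage problems on which, at any fixed order and with all subproblems solved exactly, the exponent is at least $\frac12((1-\frac1n)N-n)$ (Theorem 2). Thus the point-wise maximum gains almost nothing in the worst case when $n$ is large.
- We extend the construction to growing orders, allowing subproblem errors of any fixed fraction of $\epsilon$. The bounds then agree up to an absolute factor in the exponent, and asymptotically as $n\to\infty$ (Theorem 3).

As in Nemirovski's example for Kelley's method (see Nesterov, 2004, Section 3.3), the lower bounds make unfavourable choices among the permitted subproblem solutions. All results concern the algorithm's stopping test, rather than the gap between the relaxation and the original problem.

Section 2 describes the algorithm. Sections 3 and 4 prove the upper and lower bounds, Section 5 compares them, and Section 6 concludes.

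### 1.1. Notation and preliminaries

Let $\mathbf B=[-1,1]^n$. The space $\mathbb R[x]_d$ of polynomials of degree at most $d$ has dimension $N_d=\binom{n+d}{d}$, and $\|p\|$ is the sum of the absolute values of the coefficients of $p$. We write $\mu(p)=\int p\,d\mu$, and $\delta_x$ for a Dirac measure. The letter $C$ denotes constants, at least 1, that depend only on $n$ and $d$. A subscript $k$ or $\tau$ indicates a further dependence.

For $\mathbf S=\{g_1\ge0,\dots,g_m\ge0\}$, the truncated quadratic module $Q_k(\mathbf S)$ consists of sums of terms $h^2g$ of degree at most $2k$, with $g\in\{1,g_1,\dots,g_m\}$. Let $\mathcal M_k(\mathbf S)$ be the set of linear functionals $L$ on polynomials of degree at most $2k$ that are non-negative on $Q_k(\mathbf S)$ and satisfy $L(1)=1$.

For monomials $p,q$ of degree at most $j$ we have

$$4pq=(p+q)^2-(p-q)^2,\qquad 2(1\pm pq)=(p\pm q)^2+(1-p^2)+(1-q^2).\tag{2}$$

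Describe $\mathbf B$ by $1-x_i^2\ge0$. Since $1-p^2$ telescopes into terms $h^2(1-x_i^2)$, it follows that

$$1\pm x^\beta\in Q_j(\mathbf B)\ \text{ for }|\beta|\le2j,\qquad |L(F)|\le\|F\|\ \text{ for }L\in\mathcal M_j(\mathbf B),\ F\in\mathbb R[x]_{2j}.\tag{3}$$

## 2. Problem statement and background

### 2.1. Finite horizon problem

The problem is to minimize $\sum_{t=0}^{T-1}l_t(x_t,u_t)+H(x_T)$ subject to $x_{t+1}=f_t(x_t,u_t)$, $(x_t,u_t)\in\mathbf C_t$ and $x_t\in\mathbf X_t\subset\mathbb R^n$. The initial state has a given distribution $\nu_0$.

**Assumption 1.** The data are polynomial, the sets are compact, and every state has a feasible successor. The constraints of each $\mathbf X_t$ include $1-x_i^2\ge0$. The cut degree and relaxation order satisfy $2\le d\le k$, and all polynomials in (4) and (5) below have degree at most $2k$.

For bilinear dynamics, $d\le k$ is exactly the degree restriction of Hohmann et al. (2018).

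### 2.2. Moment DDP

After iteration $z$, stage $t\in\{1,\dots,T-1\}$ has cuts $V_{t,0},\dots,V_{t,z}\in\mathbb R[x]_d$ and the epigraph set

$$\mathbf Y_{t,z}=\{(x,y):x\in\mathbf X_t,\ y\le\overline y,\ y\ge V_{t,i}(x),\ i=0,\dots,z\}.$$

For $t=T$, the cuts are replaced by $H$. The relaxed epigraph set is $\mathcal M_k(\mathbf Y_{t,z})$.

The original formulation includes time as an auxiliary state. Substituting its values $t$ and $t+1$ in a polynomial of degree $d$ gives a pair in $\mathcal P=\{(V,W)\in\mathbb R[x]_d^2:\deg(V-W)<d\}$. For incoming moments $q$ and an epigraph set $\mathbf Y$, the forward problem is

$$\begin{aligned}\rho_t(q,\mathbf Y):=\inf\ & M(l_t)+L(y)\\ \text{s.t. }& M(V-W\circ f_t)+L(W)=q(V)\quad\forall(V,W)\in\mathcal P,\\ &M\in\mathcal M_k(\mathbf C_t),\quad L\in\mathcal M_k(\mathbf Y).\end{aligned}\tag{4}$$

The backward problem is its dual,

$$\sup\{q(V):(V,W)\in\mathcal P,\ l_t-V+W\circ f_t\in Q_k(\mathbf C_t),\ y-W\in Q_k(\mathbf Y)\}.\tag{5}$$

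Every feasible $V$ satisfies $q(V)\le\rho_t(q,\mathbf Y)$.

An initial backward recursion, at moments supplied by the user, produces the cuts $V_{t,0}$. With $L_{0,z}=\nu_0$, iteration $z\ge1$ has three steps:

1. For $t=0,\dots,T-1$, solve (4) with data $(L_{t,z},\mathbf Y_{t+1,z-1})$ to obtain $(M_{t,z},L_{t+1,z})$.
2. For $t=T-1,\dots,0$, solve (5) with data $(L_{t,z},\mathbf Y_{t+1,z})$ to obtain $V_{t,z}$.
3. Set $\rho_{UB,z}=\sum_tM_{t,z}(l_t)+L_{T,z}(H)$ and $\theta_{LB,z}=\nu_0(V_{0,z})$. Stop if $\rho_{UB,z}-\theta_{LB,z}<\epsilon$.

An *$\eta$-run* is a run in which all returned solutions of (4) and (5) are feasible and have objective value within $\eta$ of the corresponding $\rho_t$. A $0$-run is called *exact*.

**Assumption 2.** All cuts satisfy $\|V_{t,z}\|\le1$, and $\overline y=1$.

The value 1 only fixes the unit of cost. Remark 1 below shows that some restriction on the cuts is necessary.

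For $\tau\in[0,\frac14]$ and $\epsilon\in(0,1]$, let $Z_\tau(\epsilon,k)$ be the supremum of the number of iterations over all problems and all $(\tau\epsilon/T)$-runs satisfying Assumptions 1 and 2. Here $n$, $d$ and $T$ are fixed, and the number of inputs is unrestricted.

## 3. Upper bound

Lemma 1 shows that an unsuccessful iteration tightens some relaxed epigraph set by a definite amount. Lemma 2 shows that this improvement is visible to a functional concentrated at scale $1/k$. Lemma 3 counts such improvements, and Theorem 1 combines the three.

The first step is a telescoping argument of the kind used by Efroni et al. (2019) and Leclère (2026).

**Lemma 1.** *If $\eta\le\epsilon/(4T)$ and an $\eta$-run does not stop at iteration $z$, then $L_{t,z}(V_{t,z}-y)\ge\epsilon/(2T)$ for some $t\in\{1,\dots,T-1\}$.*

*Proof.* Adding a cut cannot decrease $\rho_t$. Hence

$$L_{t,z}(V_{t,z})\ge\rho_t(L_{t,z},\mathbf Y_{t+1,z-1})-\eta\ge M_{t,z}(l_t)+L_{t+1,z}(y)-2\eta .$$

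Summing over $t$ and using $L_{T,z}(H)\le L_{T,z}(y)$ gives

$$\epsilon\le\rho_{UB,z}-\theta_{LB,z}\le\sum_{t=1}^{T-1}L_{t,z}(V_{t,z}-y)+2T\eta.\qquad\square$$

The next proof combines SOS reweighting (Barak et al., 2017) with polynomial kernels (Fang and Fawzi, 2021; Gribling et al., 2025). Its constants do not depend on the number of cuts.

**Lemma 2.** *There is a constant $C$ with the following property. For $\Delta\in(0,1]$, put $s=(k-d)/(8n)$ if $k\ge C\log(2/\Delta)$, and $s=1$ otherwise. Let $\mathbf Y$ have cuts $V_0,\dots,V_{z-1}$ satisfying Assumption 2. Suppose that $L\in\mathcal M_k(\mathbf Y)$ and $V\in\mathbb R[x]_d$ satisfy $\|V\|\le1$ and $L(V-y)\ge\Delta$. Then there are $A\ge1$ and $\ell\in\mathcal M_d(\mathbf B)$, with mean $\bar x=\ell(x)\in\mathbf B$, such that*

$$\ell(V-V_i)\ge A\Delta/C\quad(i<z),\qquad |\ell((x-\bar x)^\beta)|\le2^d\min\{1,As^{-|\beta|}\}\quad(|\beta|\le d).\tag{6}$$

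*Proof.* By (3), every $\ell\in\mathcal M_d(\mathbf B)$ has its mean in $\mathbf B$ and its central moments of degree at most $d$ bounded by $2^d$. If $k<C\log(2/\Delta)$, we may therefore take $A=1$ and let $\ell$ be the restriction of $L$. Assume from now on that $k\ge C\log(2/\Delta)$, with $C$ large enough that $s\ge1$.

For $h\in\mathbb R[x]_{k-d}$, the epigraph constraints give $L(h^2V_0)\le L(h^2y)\le L(h^2)$. Thus $|L(h^2y)|\le\|h^2\|$. By (2), $|L(x^\beta y)|\le2$ for $|\beta|\le2(k-d)$, and so

$$|L(p\,(V-y))|\le3\|p\|\qquad\forall p\in\mathbb R[x]_{2(k-d)}.\tag{7}$$

We next construct an approximate partition of unity by squares. Fix a real function $\varphi$ with $\int\varphi^2=1$ whose Fourier transform is smooth and supported in $[-\frac12,\frac12]^n$. By Plancherel's theorem, the $L^2$ norm of $(1+|w|)^d\partial^\beta\varphi(w)$ is at most $C(1+|\beta|)^d2^{-|\beta|}$, which is bounded uniformly in $\beta$. For $c\in\mathbb R^n$, expand the entire function

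$$\varphi_c(x):=s^{n/2}\varphi(s(x-c))=\sum_\beta a_\beta(c)x^\beta,$$

and let $h_c$ be its Taylor polynomial of degree $k-d=8ns$. We have

$$\big\|(1+|c|)^da_\beta(c)\big\|_{L^2(dc)}\le Cs^{|\beta|}/\beta!.$$

These bounds sum to $C\exp(ns)$. Those with $|\beta|>8ns$ sum to at most $C3^{-8ns}\exp(3ns)\le C\exp(-5ns)$.

For $|\gamma|\le d$, the integral $\int(s(x-c))^{2\gamma}\varphi_c(x)^2dc$ equals the constant $\int w^{2\gamma}\varphi(w)^2dw$. Replacing $\varphi_c$ by $h_c$ removes only products $a_\beta a_{\beta'}$ in which one index has degree above $8ns$. Since $\|(s(x-c))^{2\gamma}\|\le s^{2d}(1+|c|)^{2d}$, the Cauchy–Schwarz inequality gives

$$\Big\|\int(s(x-c))^{2\gamma}h_c^2\,dc-\int w^{2\gamma}\varphi^2dw\Big\|\le Cs^{2d}\exp(-4ns)\le C\exp(-s).\tag{8}$$

Put $P_c=\sum_{|\gamma|\le d}(s(x-c))^{2\gamma}$. By (3), (7), (8) and the lower bound on $k$,

$$\int L(h_c^2(V-y))\,dc\ge\Delta/2,\qquad\int L(h_c^2P_c)\,dc\le C_1 ,$$

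where $C_1$ depends only on $n$ and $d$. Hence some $c$ satisfies

$$L(h_c^2(V-y))>\frac{\Delta}{4C_1}L(h_c^2P_c)\ge0 .$$

Both $h_c$ and $h_c(V-y)$ have degree at most $k$, so Cauchy–Schwarz for $L$ shows that $L(h_c^2)>0$. Define $\ell(p)=L(h_c^2p)/L(h_c^2)$ and $A=\ell(P_c)\ge1$. Then $\ell\in\mathcal M_d(\mathbf B)$. The first part of (6) follows from $L(h_c^2(y-V_i))\ge0$.

Finally, write $w=s(x-c)$ and $\bar w=\ell(w)$. For $|\gamma|\le d$ we have $|\ell(w^\gamma)|\le A^{1/2}$. The sequence $\ell(w_i^{2j})$, $0\le j\le d$, is log-convex by Cauchy–Schwarz, so

$$\bar w_i^{2d}\le\ell(w_i^2)^d\le\ell(w_i^{2d})\le A.$$

Thus $|\bar w^\gamma|\le A^{1/2}$ as well. Binomial expansion gives $|\ell((w-\bar w)^\beta)|\le2^dA$, which completes (6). $\square$

The counting step uses the device of Dudley (1974) and Bronshtein and Ivanov (1975) of adding the slope to the point of tangency.

**Lemma 3.** *Let $\Pi=\prod_{i=1}^D[-a_i,a_i]$ with $0<a_i\le1$. Let $\phi_1,\dots,\phi_J$ be smooth functions satisfying $|\phi_j|\le K$, $|\partial_i\phi_j|\le Ka_i$ and $\nabla^2\phi_j\succeq-KI$ on $\Pi$. Suppose that $0<\Delta\le2K$ and that points $\xi_j\in\Pi$ satisfy $\phi_j(\xi_j)\ge\phi_i(\xi_j)+\Delta$ for all $i<j$. Then*

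$$J\le C(D,K)\,\Delta^{-1}\prod_{i=1}^D(1+a_i/\sqrt\Delta).$$

*Proof.* Let $\psi_j$ be the tangent affine function at $\xi_j$ of the convex function $\phi_j+\frac K2|\xi|^2$. Then $\psi_j(\xi_j)\ge\psi_i(\xi_j)+\Delta$ for $i<j$. The points $p_j=\xi_j+\nabla\psi_j$ lie in $(2K+1)\Pi$. Partition this box into at most $C(D,K)\prod_i(1+a_i/\sqrt\Delta)$ cells of diameter at most $\sqrt\Delta$.

Fix a cell and a point $p$ in it. For each $p_j$ in the cell, set

$$E_j:=\min_{\xi\in\mathbb R^D}\{\psi_j(\xi)+\tfrac12|\xi-p|^2\}=\psi_j(\xi_j)+\tfrac12|\xi_j-p|^2-\tfrac12|p_j-p|^2 .$$

For two such indices $i<j$,

$$E_j\ge\psi_i(\xi_j)+\tfrac12|\xi_j-p|^2+\Delta/2\ge E_i+\Delta/2.$$

Since $|E_j|\le C(D,K)$, the cell accounts for at most $C(D,K)/\Delta$ indices. $\square$

**Theorem 1.** *Let $\bar k=k$ if $k\ge C\log(2T/\epsilon)$, and $\bar k=1$ otherwise. For every $\tau\in[0,\frac14]$,*

$$Z_\tau(\epsilon,k)\le C\,T\Big(\frac T\epsilon\Big)^{1+n/2}\prod_{2\le|\beta|\le d}\Big(1+\frac{T}{\bar k^{|\beta|}\epsilon}\Big)^{1/2}.\tag{9}$$

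*Proof.* Put $\Delta=\epsilon/(2T)$. Assign each unsuccessful iteration to a stage by Lemma 1, and apply Lemma 2 there. Fix a stage and an integer $j\ge0$, and consider the iterations assigned to it with $2^j\le A<2^{j+1}$.

For $2\le|\beta|\le d$ let $a_\beta=\min\{1,2^{j+1}s^{-|\beta|}\}^{1/2}$. Associate with each cut $V$ the function

$$\phi_V(x,\omega)=V(x)+2^d\sum_{2\le|\beta|\le d}a_\beta\,\omega_\beta\,\frac{\partial^\beta V(x)}{\beta!},\qquad x\in\mathbf B,\ |\omega_\beta|\le a_\beta .$$

These functions satisfy the bounds of Lemma 3 with $K=C$. By Taylor's formula and (6), each functional $\ell$ under consideration has the form $V\mapsto\phi_V(\bar x,\omega)$ for a point of this box.

Lemma 3 therefore applies with gain $2^j\Delta/C$, which is at most 2 if there is any such iteration. It bounds the number of these iterations by

$$C\,2^{-j}\Delta^{-1-n/2}\prod_{2\le|\beta|\le d}\big(1+(s^{|\beta|}\Delta)^{-1/2}\big).$$

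Summing over $j$ and over the stages, and using $s\ge\bar k/C$, gives (9). $\square$

## 4. Lower bounds

In this section $T=2$. Each trial distribution will consist mainly of a cluster of atoms, much closer together than $1/k$. An earlier cut may be violated at many of the atoms, but has slack at one of them. A multiplier of degree $k$ cannot separate the atoms without becoming large elsewhere, where a small background mass penalizes it.

Lemma 4 turns such distributions into runs of the algorithm. Lemmas 5 and 6 construct the cuts, and Theorem 2 supplies the background mass.

### 4.1. A two-stage problem

Fix a point $\pi_0\in\mathbf B$, affine maps $\pi_a:[-1,1]^{p_a}\to\mathbf B$ for $a=1,\dots,r$, and weights $b_\beta\ge0$, $|\beta|\le d$, with sum at most $\frac14$. Let $\mathbf X_1=\mathbf B$, let $\mathbf X_0=\mathbf X_2=\{0\}$ be given by the additional constraints $\pm x_i\ge0$, and let $H=0$.

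The first stage has input $u\in\mathbf B$, with $f_0=u$ and $l_0=0$. The second has $f_1=0$ and inputs $v\in[-1,1]^{r+1}$, $\xi_a\in[-1,1]^{p_a}$ and $0\le s_\beta\le2$, where the cubes are described like $\mathbf B$. Its cost and remaining constraints are

$$l_1=\sum_\beta b_\beta s_\beta-\epsilon v_0^2,\qquad s_\beta\pm R_\beta\ge0,\qquad R_\beta:=x^\beta-v_0^2\pi_0^\beta-\sum_{a=1}^rv_a^2\,\pi_a(\xi_a)^\beta .\tag{10}$$

Assumption 1 holds for every $k\ge d$. Taking $v$ to be a unit coordinate vector with $v_0=0$ achieves the cost

$$J(x):=\min_{a\ge1,\ \xi}\ \sum_\beta b_\beta|x^\beta-\pi_a(\xi)^\beta| .$$

Call $V=\sum_\beta V_\beta x^\beta$ *admissible* if $|V_\beta|\le b_\beta$ for all $\beta$, $V(\pi_0)\le-\epsilon$, and $-V\circ\pi_a\in Q_{k-1}([-1,1]^{p_a})$ for all $a\ge1$.

**Lemma 4.** *Let $V_1,\dots,V_Z$ be admissible. Let $L_j$ and $\mu_j$ be probability measures on $\mathbf B\times[-\epsilon,1]$ and $\mathbf B$ respectively, which agree on $\mathbb R[x]_d$. Suppose that*

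$$L_j(h^2(y-V_i))\ge0\qquad\forall i<j,\ \forall h\in\mathbb R[x,y]_k,\tag{11}$$

$$L_j(y+\epsilon)\le\eta,\qquad\mu_j(J-V_j)\le\eta.\tag{12}$$

*Then some $\eta$-run satisfying Assumption 2 has $Z$ unsuccessful iterations.*

*Proof.* An admissible $V$ is feasible for (5) at $t=1$, with $W=V-V(0)$. Indeed, $W\circ f_1=0$ and

$$l_1-V=\sum_\beta\sum_\pm\frac{b_\beta\mp V_\beta}{2}(s_\beta\pm R_\beta)+v_0^2(-\epsilon-V(\pi_0))-\sum_{a\ge1}v_a^2\,V(\pi_a(\xi_a))\in Q_k(\mathbf C_1).$$

Also $-W=\sum_ix_ip_i$ with $\deg p_i<d$. Writing each $p_i$ as a difference of sums of squares by (2) shows that $y-W\in Q_k(\mathbf Y_{2,z})$.

Initialize at the moments of $\delta_{\pi_0}$. The constant cut $-\epsilon$ is feasible with $W=0$. It is optimal, because the input $v=(1,0,\dots,0)$, $s=0$ costs $-\epsilon$ at $\pi_0$. Take it as $V_{1,0}$. The point $(\pi_0,-\epsilon)$ satisfies every admissible cut, so the first-stage value remains $-\epsilon$ throughout the run. The constant pair $V=W=-\epsilon$ solves (5) at $t=0$.

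At iteration $j$, let the first stage return $L_j$, with $u$ distributed as its $x$-marginal. This is feasible by (11) and $\eta$-optimal by (12).

At the second stage, draw $x$ from $\mu_j$, apply a measurable choice of input with cost $J(x)$, and return the terminal measure $\delta_{(0,0)}$. Let the backward recursion return $V_j$. The two objective values are $\mu_j(J)$ and $\mu_j(V_j)$, so both solutions are $\eta$-optimal by (12) and weak duality. Finally, $\rho_{UB,j}=\mu_j(J)\ge0$ and $\theta_{LB,j}=-\epsilon$, so the run continues. $\square$

As a first application, take $r=1$, $\pi_1=\mathrm{id}$, $\pi_0=\mathbf e_1$ and $b_\beta=1/(4N_d)$, so that $J=0$. Let $\epsilon\le b:=1/(8nN_d)$. Use the cuts $-b|x-\theta|^2$ and the measures $\delta_{(\theta,-\epsilon)}$, where $\theta$ runs through a grid in $[-1,0]^n$ of spacing $\sqrt{\epsilon/b}$. Lemma 4 gives

$$Z_0(\epsilon,k)\ge\epsilon^{-n/2}/C\qquad\text{for every }k\ge d.\tag{13}$$

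**Remark 1.** In this example, use instead $\theta_j=-2^{-j}\mathbf e_1$ and $V_j=-4^{j+1}|x-\theta_j|^2$ for all $j\ge1$. These cuts are admissible cuts minus sums of squares, so they remain feasible. The proof of Lemma 4 then gives an exact run whose gap equals $\epsilon$ forever. The finite termination statement of Hohmann et al. (2018, Theorem 2) therefore requires a restriction on the solutions returned, such as Assumption 2.

### 4.2. Cuts with many contact points

For $2\le e\le d$, define

$$m_e=\begin{cases}\lfloor e/2\rfloor,&n=1,\\ (n-1)(n+2)/2,&n\ge2,\ e=2,\\ (n-1)\lfloor(N_e-1)/n\rfloor,&n\ge2,\ e\ge3.\end{cases}$$

In all cases,

$$m_e\ge N_e/4\qquad\text{and}\qquad m_e\ge(1-\tfrac1n)N_e-n.\tag{14}$$

We use the following extension of the Alexander–Hirschowitz theorem (Brambilla and Ottaviani, 2011, Theorem 1.1). Let $e\ge3$. Choose $r$ general points of $\mathbb R^n$, and $p_a\le n$ general directions at the $a$-th point. The corresponding values and directional derivatives, as functionals on $\mathbb R[x]_e$, have rank $\min\{\sum_a(p_a+1),N_e\}$, except possibly when $(n,e,r)$ is $(2,4,5)$, $(3,4,9)$, $(4,3,7)$ or $(4,4,14)$.

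**Lemma 5.** *There are $U\in\mathbb R[x]_e$ and affine maps $\zeta_a:\mathbb R^{p_a}\to\mathbb R^n$, $a=1,\dots,r$, with $\sum_ap_a=m_e$, such that:*

*(i) each $U\circ\zeta_a$ has zero value, zero gradient and negative definite Hessian at $0$;*

*(ii) the values and partial derivatives at $0$ of the $F\circ\zeta_a$ are linearly independent functionals of $F\in\mathbb R[x]_e$;*

*(iii) if $n\ge2$, no nonzero $F\in\mathbb R[x]_e$ vanishes with its gradient at all the points $c_a:=\zeta_a(0)$;*

*(iv) if $n\ge2$, the homogeneous part of $U$ of degree $e$ is negative somewhere.*

*Proof.* For $n=1$, take $r=\lfloor e/2\rfloor$, $U=-\prod_{a=1}^r(x-a)^2$ and $\zeta_a(\xi)=a+\xi$. Hermite interpolation gives (ii).

For $n\ge2$ and $e=2$, take $U=1-|x|^2$, $c_a=\mathbf e_a$ for $a\le n$, and $c_{n+1}=-\mathbf e_1$. Give $\zeta_1$ the directions $\mathbf e_2,\dots,\mathbf e_n$. For $2\le a\le n$, give $\zeta_a$ the directions $\mathbf e_1,\mathbf e_{a+1},\dots,\mathbf e_n$. Let $p_{n+1}=0$. Properties (i) and (iv) are immediate, and (iii) holds because the $n+1$ points are affinely independent.

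To prove (ii) in this case, put $g=\sum_ix_i-1$. Affine functions realize all data along $\zeta_1$. For $2\le a\le n$, the products of $x_a$ with $x_a,\dots,x_n,g$ vanish with their gradients at $c_1,\dots,c_{a-1}$, and restrict to a basis of the affine functions along $\zeta_a$. The polynomial $g^2$ plays the same role for $a=n+1$. The interpolation map is thus block triangular and onto.

Now let $n\ge2$, $e\ge3$ and $r=\lfloor(N_e-1)/n\rfloor$. For the four exceptional pairs $(n,e)$ we have $r=7,11,8,17$, so no exception occurs. Since $N_e>n^2$, we have $r\ge n$, and therefore

$$nr+1\le N_e\le(n+1)r.\tag{15}$$

For points $\mathbf c=(c_a)$ with independent evaluations and for $F\in\mathbb R[x]_e$, let $U$ be the orthogonal projection of $F$, in coefficient space, onto the polynomials vanishing at $\mathbf c$. Give $\zeta_a$ the tangent directions

$$\partial_nU(c_a)\,\mathbf e_i-\partial_iU(c_a)\,\mathbf e_n,\qquad i<n.$$

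Properties (ii) and (iii) each say that a Gram determinant, which is a rational function of $(\mathbf c,F)$, is nonzero.

Neither function vanishes identically. For (iii), this follows from the cited theorem and (15). For (ii), take general points and general hyperplanes through them. The $nr$ conditions of vanishing to first order along these hyperplanes are independent. By (15), they stay independent when the normal derivative at any one point is added. Some $F$ therefore satisfies all $nr$ conditions and has nonzero gradient at every point. Its tangent hyperplanes are the chosen ones, so (ii) holds for $(\mathbf c,F)$. Hence (ii) and (iii) hold on a dense set of pairs.

Consider finally $F^\circ=x_n-\sum_{i<n}x_i^2-x_1^e$. By division in $x_n$, the only members of $\mathbb R[x]_e$ that vanish on $\{F^\circ=0,\ x_1>0\}$ are scalar multiples of $F^\circ$. This set therefore contains $r\le N_e-1$ points $\mathbf c^\circ$ with independent evaluations. Properties (i) and (iv) hold at $(\mathbf c^\circ,F^\circ)$ and in a neighbourhood of it, which meets the dense set. $\square$

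The contact points can now be moved independently of one another.

**Lemma 6.** *For every sufficiently small $\kappa>0$ there are $C_0\ge1$ and polynomials $U_\theta\in\mathbb R[x]_e$, indexed by $\theta=(\theta_1,\dots,\theta_r)\in[-1,1]^{m_e}$, such that*

$$U_\theta(\zeta_a(\kappa\theta_a))=0,\qquad-U_\theta(\zeta_a(\kappa\xi))-|\xi-\theta_a|^2/C_0\in Q_{e-1}([-1,1]^{p_a}).$$

*Moreover, $U_\theta\to U$ uniformly in $\theta$ as $\kappa\to0$.*

*Proof.* Let $U_\theta$ be the orthogonal projection of $U$ onto the polynomials $F$ for which each $F\circ\zeta_a$ vanishes with its gradient at $\kappa\theta_a$. Convergence follows from (i) and (ii). Taylor's formula gives

$$-U_\theta(\zeta_a(\kappa\xi))=\kappa^2(\xi-\theta_a)^\top S(\xi)(\xi-\theta_a),$$

where $S=\sum_\beta S_\beta\xi^\beta$ is a symmetric matrix polynomial of degree at most $e-2$. As $\kappa\to0$, it tends coefficient-wise, uniformly in $\theta$, to a constant positive definite matrix. Using operator norms,

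$$S=\Big(S_0-\sum_{\beta\ne0}\|S_\beta\|I\Big)+\frac12\sum_{\beta\ne0}\sum_\pm(\|S_\beta\|I\pm S_\beta)(1\pm\xi^\beta).$$

For small $\kappa$ the first term is uniformly positive definite. The claim follows from (3), since $\lceil e/2\rceil\le e-1$. $\square$

Choose $c_0$ with $U(c_0)<0$, which exists by (i). After a dilation of $x$ and a scaling of $U$, and with $\kappa$ small and $C_0$ enlarged, we may assume the following:

- the point $c_0$ and all points $\zeta_a(\kappa\xi)$, $\xi\in[-1,1]^{p_a}$, lie in the Euclidean unit ball;
- $U_\theta(c_0)\le-1/C_0$;
- all coefficients of $U_\theta$ have modulus at most $b:=1/(4nN_e)$.

For a cluster radius $\lambda\le1/50$, set

$$V_\theta(x)=\lambda^eU_\theta(x/\lambda),\qquad\pi_0=\lambda c_0,\qquad\pi_a(\xi)=\lambda\zeta_a(\kappa\xi).$$

Let $b_\beta=b\lambda^{e-|\beta|}$ for $|\beta|\le e$, and $b_\beta=0$ otherwise. The size of problem (10) is then bounded in terms of $n$ and $d$. If $\epsilon\le\lambda^e/C_0$, every $V_\theta$ is admissible. Both $J$ and $V_\theta$ vanish at the points $\pi_a(\theta_a)$.

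Let $\Theta$ be a grid in $[-1,1]^{m_e}$ of spacing $(8rC_0\epsilon/\lambda^e)^{1/2}$, so that

$$|\Theta|\ge(\lambda^e/\epsilon)^{m_e/2}/C.\tag{16}$$

For distinct $\theta,\theta'\in\Theta$, Lemma 6 gives $V_{\theta'}(\pi_a(\theta_a))\le0$ for all $a$, and $V_{\theta'}(\pi_a(\theta_a))\le-8r\epsilon$ for at least one index $a=a^*$.

A *cluster for $\theta$* is a measure $\nu=\sum_aw_a\delta_{(x_a,-\epsilon)}$ such that $w_a\ge1/(2r)$, $\sum_aw_a\le1$, and $|V_{\theta'}(x_a)-V_{\theta'}(\pi_a(\theta_a))|\le\epsilon$ for all $a$ and $\theta'$. Write $h_a=h(x_a,-\epsilon)$ and $\operatorname{osc}h=\max_{a,a'}|h_a-h_{a'}|$. Since $h_a^2\le2h_{a^*}^2+2(\operatorname{osc}h)^2$, every $\theta'\ne\theta$ in $\Theta$ satisfies

$$\nu(h^2(y-V_{\theta'}))\ge4\epsilon h_{a^*}^2-2\epsilon\sum_aw_ah_a^2\ge-4\epsilon(\operatorname{osc}h)^2.\tag{17}$$

### 4.3. Long runs

It remains to cancel the right-hand side of (17) with a background measure.

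**Theorem 2.** *Let $T=2$ and $k\ge d\ge2$.*

*(a) If $n\ge2$, then $Z_0(\epsilon,k)\ge\epsilon^{-m_d/2}/C_k$.*

*(b) If $n\ge1$, $\tau\in(0,\frac14]$ and $2\le e\le d$, then $Z_\tau(\epsilon,k)\ge(k^e\epsilon)^{-m_e/2}/C_\tau$.*

*Proof.* Every run has at least one iteration. By enlarging the constants, we may therefore assume that $\epsilon$ is small in (a), and that $k^e\epsilon$ is small in (b).

(a) Take $e=d$. By (iv), there is a closed ball $\Omega\subset\mathbf B$ on which the leading part of $U$ is negative. For small $\kappa$, $\lambda$ and $\epsilon$, we have $-\epsilon-V_\theta\ge1/C$ on $\Omega$ for all $\theta$.

Let $\omega$ be the uniform probability measure on $\Omega\times\{-\epsilon\}$. By equivalence of norms on $\mathbb R[x]_k$, any atoms with $|x_a|\le2\lambda$ satisfy $(\operatorname{osc}h)^2\le C_k\lambda^2\omega(h^2)$. Hence the measure $\chi=4CC_k\lambda^2\epsilon\,\omega$ satisfies

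$$\chi(h^2(y-V_{\theta'}))\ge4\epsilon(\operatorname{osc}h)^2\qquad\forall\theta',\ \forall h\in\mathbb R[x,y]_k.\tag{18}$$

We now move the atoms so that adding $\chi$ changes no moment of degree at most $d$. Implied constants in this step depend only on $n,d,k$. In the variable $x/\lambda$, these moments of $\chi$ are $O(\lambda^{2-d}\epsilon)$. By (iii), the map

$$(w_a,c_a')_a\mapsto\sum_aw_a\delta_{c_a'}\in(\mathbb R[x]_d)^*$$

is a submersion at $(1/r,c_a)_a$. Suppose that $\kappa$ was fixed small enough and that $\lambda^{2-d}\epsilon$ is small. The implicit function theorem then gives, uniformly in $\theta$, pairs $(w_a,c_a')$ within $O(\lambda^{2-d}\epsilon)$ of $(1/r,\zeta_a(\kappa\theta_a))$ such that

$$L_\theta:=\sum_aw_a\delta_{(\lambda c_a',-\epsilon)}+\chi\qquad\text{and}\qquad\mu_\theta:=\frac1r\sum_a\delta_{\pi_a(\theta_a)}$$

agree on $\mathbb R[x]_d$. In particular, $L_\theta$ is a probability measure.

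Moving the atoms changes the values of the cuts by $O(\lambda^2\epsilon)$. Fix $\lambda$, depending on $n,d,k$, so that this change is at most $\epsilon$. For small $\epsilon$, the atomic part of $L_\theta$ is then a cluster for $\theta$, with $|x_a|\le2\lambda$. Inequalities (17) and (18) give (11) for any ordering of $\Theta$. Since $L_\theta(y+\epsilon)=0$ and $\mu_\theta(J-V_\theta)=0$, condition (12) holds with $\eta=0$. Lemma 4 and (16) prove (a).

(b) Put $\sigma=\sqrt\tau/(50r)$ and $\lambda=\sigma/k$. We may assume that $\epsilon\le\lambda^e/C_0\le\lambda^2$. Use the cluster $\nu$ with $w_a=1/r$ and $x_a=\pi_a(\theta_a)$, and define

$$\Omega=\Big\{\Big(x,\ \frac{|x|^2}{2n}+v\Big):x\in\mathbf B,\ \lambda^2\le v\le\tfrac12\Big\}.$$

With $R=\max\{\lambda,|x|_\infty\}$, we have $y\ge R^2/(2n)$, $|V_{\theta'}|\le bN_eR^e$ and $J\le2bN_eR^e$ on $\Omega$. Thus

$$\epsilon\le y\le1,\qquad|V_{\theta'}|\le y/2,\qquad J\le y\qquad\text{on }\Omega.\tag{19}$$

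Let $h\in\mathbb R[x,y]_k$ satisfy $|h|\le1$ on $\Omega$, and put $g(x,v)=h(x,|x|^2/(2n)+v)$. This polynomial has degree at most $2k$ in $x$ and at most $k$ in $v$. Also $h_a=g(x_a,v_a)$ for some $v_a\in[-2\lambda^2,0]$.

Iterating Markov's inequality on $[\lambda^2,\frac12]$ bounds the $j$-th derivative in $v$ by $(8k^2)^j$. Taylor expansion then gives

$$|h_a-g(x_a,\lambda^2)|\le\exp(24\sigma^2)-1\le\sigma .$$

Bernstein's inequality, on a diameter of the unit ball through $x_a$, gives $|g(x_a,\lambda^2)-g(0,\lambda^2)|\le3k\lambda=3\sigma$. Consequently

$$|h_a-h_{a'}|\le8\sigma\max_\Omega|h|\qquad\forall h\in\mathbb R[x,y]_k.$$

By the Hahn–Banach and Riesz theorems, $h\mapsto h_a-h_{a'}$ is represented by a signed measure $\omega_{aa'}$ on $\Omega$ of total variation at most $8\sigma$. Let $\omega=8\sigma\sum_{a,a'}|\omega_{aa'}|$. Its mass is at most $64r^2\sigma^2$, and Cauchy–Schwarz gives $(\operatorname{osc}h)^2\le\omega(h^2)$.

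Set $d\chi=(8\epsilon/y)\,d\omega$. Then (18) holds by (19), and

$$\chi(y)\le512r^2\sigma^2\epsilon\le\tau\epsilon/4.$$

Let $L_\theta$ be $\nu+\chi$ normalized to mass one, and let $\mu_\theta$ be its $x$-marginal. Condition (11) follows from (17) and (18). The integrands in (12) vanish on the cluster and are at most $2y$ on $\Omega$. Hence (12) holds with $\eta=\tau\epsilon/2$. Lemma 4 and (16) prove (b). $\square$

## 5. The iteration exponent

We can now compare the bounds in terms of the dimension $D_\alpha$ of (1).

**Theorem 3.** *Let $T=2$ and $\tau\in(0,\frac14]$. Let $k=k(\epsilon)\ge d$ satisfy $\log k/\log(1/\epsilon)\to\alpha\ge0$ as $\epsilon\to0$. Every accumulation point $\gamma$ of $\log Z_\tau(\epsilon,k)/\log(1/\epsilon)$ satisfies*

$$\frac{D_\alpha}{58}\ \le\ \frac12\max\Big\{n,\ \max_{2\le e\le d}(1-\alpha e)m_e\Big\}\ \le\ \gamma\ \le\ \frac{D_\alpha}2+1.\tag{20}$$

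*For fixed $d$ and $\alpha$, we have $\gamma=(1+O(1/n))D_\alpha/2$ as $n\to\infty$. The following bounds also hold for exact runs, that is, for $\tau=0$:*

$$\tfrac12\big((1-\tfrac1n)N_d-n\big)\le\gamma\le\tfrac12(N_d+1)\quad\text{for fixed }k,\qquad\quad\tfrac n2\le\gamma\le\tfrac n2+1\quad\text{for }\alpha\ge\tfrac12 .$$

*Proof.* Theorem 1 gives the upper bounds. The second inequality of (20) and the lower bounds for exact runs follow from Theorem 2, (13) and (14).

Let $\gamma_0$ be the second expression in (20), and let $E$ be the largest integer in $[0,d]$ with $\alpha E<1$. If $E\le1$, then $D_\alpha=n$ and the remaining claims are clear. Let $E\ge2$. As $n\to\infty$, both $D_\alpha$ and $(1-\alpha E)m_E$ equal $(1+O(1/n))(1-\alpha E)N_E$, which proves the asymptotic claim.

For the first inequality of (20), put $G=\max_{0\le e\le d}(1-\alpha e)N_e$. By (14), $G\le8\gamma_0$. We have

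$$\sum_{|\beta|\le E}(1-\alpha|\beta|)=(1-\alpha E)N_E+\alpha\,\frac{n+E}{n+1}\,N_{E-1}.$$

Let $g=\lceil E/(n+1)\rceil$ and $e=E-g$. Then $1-\alpha e\ge\alpha g$, $(n+E)/(n+1)\le2g$ and $n(g-1)\le e+1$. The last inequality gives

$$\frac{N_{E-1}}{N_e}=\prod_{j=e+1}^{E-1}\Big(1+\frac nj\Big)\le\exp\Big(\frac{n(g-1)}{e+1}\Big)\le3 .$$

The sum above is therefore at most $7G$, and $D_\alpha\le n+7G\le58\gamma_0$. $\square$

For every $\alpha<\frac12$, the exponent in (20) grows at least quadratically in $n$. Thus $\epsilon^{-1/2}$ is the smallest power of $1/\epsilon$ that makes it linear in the number of states. Table 1 evaluates Theorem 1, Theorem 2(a) and (13). Its first row has the state dimension and cut degree of the largest example in Hohmann et al. (2018).

*Table 1: Intervals containing the worst-case exponent for exact runs.*

| $n$ | $d$ | $N_d$ | Any fixed $k\ge d$ | $k\ge\epsilon^{-1/2}$ |
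|---|---|---|---|---|
| 3 | 2 | 10 | [2.5, 5.5] | [1.5, 2.5] |
| 3 | 4 | 35 | [11, 18] | [1.5, 2.5] |
| 10 | 2 | 66 | [27, 33.5] | [5, 6] |
| 10 | 4 | 1001 | [450, 501] | [5, 6] |

## 6. Conclusion and Future Work

This paper showed that the relaxation order determines the dimension in which Moment DDP effectively works. At any fixed order, that dimension is comparable to the number of moments. A moment of degree $j\ge2$ stops contributing once $k^j$ exceeds $1/\epsilon$, and at order $\epsilon^{-1/2}$ only the $n$ states remain.

The proof of Theorem 1 uses only the order of the epigraph block, which has $O(k^{n+1})$ moments. If that block alone is raised to order $\epsilon^{-1/2}$, then for a given problem the total size of all semidefinite programs in a run is $\epsilon^{-O(n)}$. At fixed order, the number of iterations alone can be $\epsilon^{-\Omega(N_d)}$. This comparison is asymptotic, since our constants depend on $n$ and $d$ and have not been optimized.

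Three questions remain open. The first is the exact exponent for small $n$. The second is whether Theorem 2(b) holds for exact runs. The third is whether a particular rule for selecting subproblem solutions, such as the one implicit in an interior-point solver, avoids the long runs constructed here.
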